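# How Many Moments Do New-Type Hoeffding's Inequalities Need? A Sharp Threshold and Its Tail Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan's new-type Hoeffding's inequalities divide the exponent in Hoeffding's lemma by $k$, at the cost of a prefactor controlled through the first $k$ moments. We determine how close any prefactor computed from $m$ moments can come to the best prefactor of the distribution itself. We treat the worst case over mean zero distributions on a fixed interval $[a,b]$, as $k\to\infty$. There is a sharp threshold at $m=\theta k$, where $\theta=\theta(a,b)$ is explicit and equals $1/4+1/\pi$ on a symmetric interval. The ratio of the two prefactors tends to one exactly when $(m-\theta k)/k^{1/3}\to+\infty$, and to infinity exactly when $(m-\theta k)/k^{1/3}\to-\infty$. For $m$ proportional to $k$ we prove matching upper and lower bounds with an explicit exponential rate. In the same regime we find the worst-case variance proxy and upper tail exponent that $m$ moments can certify. The lower bounds come from finitely supported examples and apply to every method of proof.

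**Index Terms:** Hoeffding's lemma, higher order moments, tail bounds, lower bounds, weighted polynomials.

## I. Introduction

Hoeffding's inequality [1] is a basic tool in information theory, signal processing and learning. It uses only the means and ranges of the variables, and several refinements bring in higher moments. These include the bounds of Pelekis, Ramon and Wang [4] and of Light [5], and a recent extension to dependent variables [6]. For a given list of moments, the Markov–Krein theorem [7] identifies the largest possible moment generating function. Pandit and Meyn [8] studied the resulting worst-case large deviation exponents.

These results show how to use the moments that are available. To our knowledge, they leave open how many moments are needed to obtain a prescribed reduction of Hoeffding's exponent without loss. The inequalities of Fan [3] give this question a precise form, so we recall them first.

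### A. Fan's Inequalities and the Best Prefactor

Fix $a<0<b$, and let $\mathcal P$ be the class of mean zero random variables with values in $[a,b]$. Put $\Phi=(b-a)/2$ if $b>|a|$, and $\Phi=\sqrt{|a|b}$ otherwise. Hertz [2] sharpened Hoeffding's lemma to $Ee^{sX}\le e^{s^2\Phi^2/2}$ for $s\geq0$. For each integer $k\ge1$, Fan proved
$$Ee^{sX}\le A\exp\Big\{\frac{s^2\Phi^2}{2k}\Big\},\qquad s\ge0,\tag{1}$$
with $A=(1+M)^k-kM$ and $M=\max\{|a|,b\}/|a|$. The proof expands a polynomial of degree $k$ in $X$, and known moments give smaller prefactors. One example is $A=1+EX^2/a^2$ for $k=2$.

We allow real $k>0$ and write $\kappa=k/\Phi^2$. The best prefactor for a given $X$ is
$$A(X)=\sup_{s\ge0}e^{-s^2/(2\kappa)}Ee^{sX}\ \ge 1 .$$
Write $X\sim_mY$ if $EX^j=EY^j$ for $1\le j\le m$. The smallest valid prefactor that depends only on $a,b,k$ and the first $m$ moments is $\sup\{A(Y):Y\in\mathcal P,\ Y\sim_mX\}$. Its worst-case loss is
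$$L(k,m)=\sup\Big\{\frac{A(Y)}{A(X)}:\ X,Y\in\mathcal P,\ X\sim_mY\Big\}.$$
Thus $L(k,m)$ measures exactly how far (1) can be improved with $m$ moments. How large must $m$ be to bring it close to one?

### B. Main Theorem

For $u\ge0$ define the increasing function
$$\tau(u)=\frac1\pi\int_0^ux\sqrt{\frac{x-a}{u-x}}\,dx=\frac{(u-a)(3u+a)\arctan\sqrt{u/|a|}+(3u-a)\sqrt{|a|u}}{4\pi},$$
and set
$$\alpha_*=\tau(b),\qquad \theta=\theta(a,b)=\frac{\tau(b)}{\Phi^2},\qquad r(\alpha)=\min\{b,\tau^{-1}(\alpha)\}.$$
Let $G_u(x)=0$ for $a\le x\le u$, and $G_u(x)=\operatorname{arccosh}\frac{2x-a-u}{u-a}$ for $x\ge u$. For $\alpha>0$ put
$$g_\alpha(x)=\int_0^\alpha G_{r(\beta)}(x)\,d\beta,\qquad \ell(\alpha)=\min_{B\ge b}\Big\{bB-\frac{b^2}2-g_\alpha(B)\Big\}.$$

**Theorem 1.** *Fix $a<0<b$ and $0<\epsilon_0<1$. There are constants $C$ and $k_0$ such that, for all $k\ge k_0$ and all integers $m$ with $\epsilon_0k\le m\le k/\epsilon_0$,*
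$$\Lambda^{-C}e^{\kappa\ell(m/\kappa)}\ \le\ L(k,m)-1\ \le\ \Lambda^{C}e^{\kappa\ell(m/\kappa)},\tag{2}$$
*where $\Lambda=2+|m-\theta k|/k^{1/3}$. The lower bound is witnessed by two finitely supported distributions.*

**Remark 1.** The function $\ell$ is positive for $\alpha<\alpha_*$ and negative for $\alpha>\alpha_*$. Near $\alpha_*$ its size is of order $|\alpha-\alpha_*|^{3/2}$. The two sides of (2) differ by a factor that is at most polynomial in $k$, and is bounded when $m-\theta k=O(k^{1/3})$. This locates the transition precisely.

**Corollary 1.** *Fix $a<0<b$. Let $k\to\infty$ with any $m=m(k)\ge1$, and put $\xi=(m-\theta k)/k^{1/3}$.*

*(i) $L(k,m)\to1$ if and only if $\xi\to+\infty$.*

*(ii) $L(k,m)\to\infty$ if and only if $\xi\to-\infty$.*

*(iii) If $m/\kappa\to\alpha\in(0,\infty)$, then $\kappa^{-1}\ln(L(k,m)-1)\to\ell(\alpha)$.*

On a symmetric interval, $\theta=1/4+1/\pi\approx0.568$. So $0.57k$ moments determine the best prefactor up to an exponentially small relative error, while $0.56k$ moments can miss it by an exponentially large factor. On $[-1,5]$, one of the examples in [3], even $k$ moments are too few.

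Section II proves these results. Section III transfers them to tail bounds for sums. Section IV discusses the choice of $m$, and Section V concludes.

## II. Proofs of the Main Results

Several tools below are borrowed. The function $g_\alpha$ is an equilibrium potential in the sense of Mhaskar–Saff and Rakhmanov [11], written in the integral form of Buyarov and Rakhmanov [12]. Placing zeros at centers of mass follows Totik [13]. The lower estimate in Lemma 1 is a form of an inequality of Brazitikos and Chasapis [14]. Polynomial methods have also been used to study how moments control tails [9] and to prove lower bounds for limited independence [10]. We prove the versions that we need.

Throughout, $\alpha$ lies in a fixed compact subset of $(0,\infty)$ and $\kappa$ is large. Positive constants $c,C$ depend only on that set and on $a,b$. The symbol $\asymp$ denotes equality up to such constants, and $x_+=\max\{x,0\}$. We write
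$$r=r(\alpha),\qquad \Delta=\alpha-\alpha_*,\qquad \Lambda=2+|\Delta|\kappa^{2/3},\qquad \rho=\Lambda\kappa^{-2/3}.$$
Then $r\ge c$ and $\max\{|\Delta|,\kappa^{-2/3}\}\le\rho\le C$. For $\alpha=m/\kappa$, this $\Lambda$ is comparable to the one in Theorem 1, so the change affects only the constant in (2).

### A. Three Lemmas

**Lemma 1.** *Let $z_1,\dots,z_n<b$, with $n\geq1$ and repetitions allowed. Let $\omega(x)=\prod_j(x-z_j)$ and $s>0$. The divided difference of $x\mapsto e^{sx}$ at $z_1,\dots,z_n,b$ equals $e^{sb}F/\omega(b)$, where for every $0<\varepsilon<1$,*
$$(\varepsilon\chi)^{1/(1-\varepsilon)}\le F\le\chi,\qquad \chi=\inf_{w\ge0}\frac{e^{sw}\omega(b)}{\omega(b+w)}.$$

*Proof.* Let $T$ be a sum of independent exponential variables with rates $b-z_j$, and put $F=F(s)=P(T\le s)$. Then $Ee^{-wT}=\omega(b)/\omega(b+w)$.

For distinct nodes, regard the divided difference and $e^{sb}F(s)/\omega(b)$ as functions of $s$. Both have Laplace transform $1/((B-b)\omega(B))$ at $B>b$, so they agree. Repeated nodes follow by continuity. The inequality $F\le\chi$ is Chernoff's bound.

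The density of $T$ is log-concave, and hence so is $F$. With $\psi=F'(s)/F(s)>0$, this gives $F(s+u)\le\min\{1,F(s)e^{\psi u}\}$. Taking $w=(1-\varepsilon)\psi$, we obtain
$$\chi\le Ee^{-w(T-s)}=w\int_{-\infty}^\infty F(s+u)e^{-wu}\,du\le\frac{F(s)^{1-\varepsilon}}{\varepsilon}.\qquad\blacksquare$$

**Lemma 2.** *Put $H(w)=b^2/2+bw-g_\alpha(b+w)$, so that $\ell(\alpha)=\min_{w\geq0} H(w)$.*

*(i) There is a measure $\mu_\alpha$ of mass $\alpha$ on $[a,r]$ such that $g_\alpha(x)-\int\ln|x-t|\,d\mu_\alpha(t)$ is constant for $x\ge a$, and*
$$\frac{d\mu_\alpha}{dt}\asymp\sqrt{\frac{r-t}{t-a}}+\frac{\Delta_+}{\sqrt{(t-a)(r-t)}}.\tag{3}$$

*(ii) We have $g_\alpha(x)\le x_+^2/2$ on $[a,b]$, with equality on $[a,r]$. Also $b-r\asymp(-\Delta)_+$.*

*(iii) There is a constant $C_1\geq1$ such that $H'(w)\ge2\kappa^{-1/3}$ for $w\ge C_1\rho$.*

*(iv) If $\Delta\le0$, then $\ell(\alpha)=H(0)\asymp|\Delta|^{3/2}$. If $\Delta>0$, then $H(0)=0$ and $-\ell(\alpha)\asymp\Delta^{3/2}$.*

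*Proof.* Put $q(x)=x\sqrt{x-a}$. Then $\tau(u)=\pi^{-1}\int_0^uq(x)(u-x)^{-1/2}dx$ and $q(0)=0$. Therefore
$$\tau'(u)=\frac1\pi\int_0^u\frac{q'(x)\,dx}{\sqrt{u-x}}\asymp\sqrt u\quad(0<u\le b),\qquad \int_0^x\frac{\tau'(u)\,du}{\sqrt{x-u}}=q(x).\tag{4}$$
The second identity is Abel's inversion formula.

(i) Let $\nu_u$ be the arcsine law on $[a,u]$. Its potential is the classical one:
$$\int\ln|x-t|\,d\nu_u(t)=G_u(x)+\ln\frac{u-a}4 .$$
Take $\mu_\alpha=\int_0^\alpha\nu_{r(\beta)}\,d\beta$. Its density is
$$\frac1{\pi\sqrt{t-a}}\Big[\int_{t_+}^r\frac{\tau'(u)\,du}{\sqrt{u-t}}+\frac{\Delta_+}{\sqrt{b-t}}\Big].$$
By (4) and $r\ge c$, the integral is $\asymp\sqrt{r-t}$. Since $r=b$ when $\Delta>0$, this proves (3).

(ii) Clearly $g_\alpha=0$ on $[a,0]$. For $0<x\le r$ we have $g_\alpha(x)=\int_0^xG_u(x)\tau'(u)\,du$. Since $G_u'(x)=((x-a)(x-u))^{-1/2}$, (4) gives $g_\alpha'(x)=x$. The inequality on $[a,b]$ follows because $g_\alpha$ increases with $\alpha$. The estimate of $b-r$ follows from (4).

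(iii) By (4), $\int(b-t)^{-1}d\mu_{\alpha_*}(t)=\int_0^bG_u'(b)\tau'(u)\,du=b$. Hence, by (3),
$$\varphi(w):=b-g_{\alpha_*}'(b+w)=\int\frac{w\,d\mu_{\alpha_*}(t)}{(b-t)(b+w-t)}\asymp\min\{\sqrt w,1\}.$$
If $\Delta\le0$, then $H'\ge\varphi$. If $\Delta>0$, then $g_\alpha=g_{\alpha_*}+\Delta G_b$, so
$$H'(w)=\varphi(w)-\frac{\Delta}{\sqrt{w(w+b-a)}}.\tag{5}$$
In both cases, $w\ge C_1\rho$ implies
$$H'(w)\ge c\min\{\sqrt{C_1\rho},1\}-C\sqrt{\rho/C_1}.$$
As $\kappa^{-2/3}\le\rho\le C$, a large enough $C_1$ proves the claim.

(iv) If $\Delta\le0$, then $H$ is increasing, and
$$H(0)=\int_r^bG_u(b)\tau'(u)\,du\asymp(b-r)^{3/2}\asymp|\Delta|^{3/2}.$$
If $\Delta>0$, then $H(0)=0$ by (ii). By (5), $H(w)\le Cw^{3/2}-c\Delta\sqrt w$ for $w\le1$. Taking $w$ to be a small multiple of $\Delta$ gives $\ell\le-c\Delta^{3/2}$. Also by (5), $H(w)\ge-C\Delta\sqrt w$, and $H$ increases for $w\ge C\Delta$. Thus $\ell\ge-C\Delta^{3/2}$. $\blacksquare$

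The next lemma replaces the potential by a polynomial, losing only constant factors. Let $\lambda\in\{\kappa/2,\kappa\}$, and suppose that $N=\lambda\alpha$ is an integer. Put $\mu=\lambda\mu_\alpha$. Cut $[a,r]$, from right to left, into intervals $I_1,\dots,I_N$ of $\mu$-mass one. Define
$$t_j=\int_{I_j}t\,d\mu(t),\qquad h=|I_1|,\qquad Q(x)=Z\prod_{j=1}^N(x-t_j).$$
Here $Z>0$ is determined by $\lambda g_\alpha(x)=\ln Z+\int\ln|x-t|\,d\mu(t)$.

**Lemma 3.** *The following estimates hold.*

*(i) $c\rho\Lambda^{-3}\le h\le C\kappa^{-2/3}$, and $r-t_j\ge c|I_j|$ for every $j$.*

*(ii) $|Q(x)/(x-t_1)|\le Ce^{\lambda g_\alpha(x)}/(h+|x-r|)$ for $x\ge a$.*

*(iii) $e^{\lambda g_\alpha(x)}\le Q(x)\le Ce^{\lambda g_\alpha(x)}$ for $x\ge r$.*

*(iv) $|Q(x)/(x-t_j)|\ge e^{\lambda g_\alpha(x)}/|I_j|$ for $x\in I_j$.*

*Proof.* The weight $(t-a)^{-1/2}(r-t)^{\pm1/2}$ gives an interval $[x_1,x_2]\subset[a,r]$ a mass comparable to
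$$(x_2-x_1)(x_2-a)^{-1/2}(r-x_1)^{\pm1/2}.\tag{6}$$
On passing from an interval $J$ to a subinterval $I$, each of $x_2-a$ and $r-x_1$ is multiplied by a number in $[|I|/|J|,1]$. At least one of these two numbers is at least $1/2$, because $(x_2-a)+(r-x_1)\ge r-a$. So (3) gives
$$c\Big(\frac{|I|}{|J|}\Big)^{3/2}\le\frac{\mu(I)}{\mu(J)}\le C\Big(\frac{|I|}{|J|}\Big)^{1/2},\qquad I\subset J\subset[a,r].\tag{7}$$

By (3) and (6), $1\asymp\kappa h^{1/2}(h+\Delta_+)$. This gives $h\le C\kappa^{-2/3}$, and then $h\ge c(\kappa\rho)^{-2}=c\rho\Lambda^{-3}$. By (7), a sufficiently small fixed fraction of $I_j$ at its right end has mass at most $1/2$. Hence $r-t_j\ge c|I_j|$, and (i) is proved.

Now write $\ln|Q(x)|=\lambda g_\alpha(x)+\sum_je_j(x)$, where
$$e_j(x)=\ln|x-t_j|-\int_{I_j}\ln|x-t|\,d\mu(t).$$
Let $D_j=\operatorname{dist}(x,I_j)$. For $x$ outside the interior of $I_j$, Jensen's inequality gives $e_j(x)\ge0$. This proves (iv) and the lower bound in (iii). When $D_j>0$, Taylor expansion about the center of mass $t_j$ gives
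$$e_j(x)\le\frac{|I_j|^2}{2D_j^2}.\tag{8}$$
For every $x$ we also have
$$\int_{I_j}\ln|x-t|\,d\mu(t)\ge\ln(|I_j|+D_j)-C,\qquad\text{and hence}\qquad e_j(x)\le C.\tag{9}$$
This is immediate if $D_j\ge|I_j|$. Otherwise it follows by integrating the bound $\mu\{t\in I_j:|x-t|\le e^{-v}|I_j|\}\le Ce^{-v/2}$, from (7), over $v\geq0$.

Fix $x\ge a$, let $I_i$ be an interval nearest to $x$, and for $j\neq i$ let $J$ be the convex hull of $I_i\cup I_j$. By (7), both $|I_i|$ and $|I_j|$ are at most $C|i-j|^{-2/3}|J|$. Once $|i-j|$ exceeds a constant, it follows that $D_j\ge|J|/2$, and (8) gives $e_j(x)\le C|i-j|^{-4/3}$. Using (9) for the remaining terms, we get $\sum_j(e_j(x))_+\le C$.

This proves the upper bound in (iii). Combined with (9) for $j=1$ and with $h+|x-r|\le2(h+D_1)$, it also proves (ii). $\blacksquare$

### B. An Observation on Matching Moments

Lemma 1 bounds the error of the classical Markov–Krein majorant by a single square.

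**Lemma 4.** *Let $X,Y\in\mathcal P$ with $X\sim_mY$. Let $R$ be a nonzero real polynomial of degree at most $m/2$ whose zeros are real and less than $b$. For all $s\ge0$ and $B\ge b$,*
$$Ee^{sY}\le Ee^{sX}+e^{sB}\,\frac{E[R(X)^2]}{R(B)^2}.$$

*Proof.* We may take $R$ monic and $s>0$. Let $p$ be the Hermite interpolant of $e^{sx}$ at the zeros of $(x-b)R(x)^2$. Its degree is at most $m$. For $x<b$, use the interpolation remainder formula and Lemma 1 with $\omega(z)=R(z)^2(z-x)$. They give
$$0\le p(x)-e^{sx}=e^{sb}\frac{R(x)^2}{R(b)^2}F\le e^{sB}\frac{R(x)^2}{R(B)^2}.$$
At $x=b$ the error is zero. Now use $Ee^{sY}\le Ep(Y)=Ep(X)$. $\blacksquare$

To apply this, put
$$f_y(x)=e^{\kappa(yx-y^2/2)},\qquad W(x)=\sup_{y\geq0}f_y(x)=e^{\kappa x_+^2/2}.$$
For $x\le b\le y$, the value $f_y(x)$ decreases in $y$. Therefore $A(X)=\max_{0\le y\le b}Ef_y(X)$.

On any interval $J=[x_1,x_1+\kappa^{-1/2}]$ we have $W\le\sqrt e\,f_y$ with $y=(x_1)_+$. Consequently
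$$E[W(X)1_J(X)]\le\sqrt e\,A(X).\tag{10}$$

### C. Proof of the Upper Bound in Theorem 1

Let $\alpha=m/\kappa$ and $X\sim_mY$. Apply Lemma 3 with
$$\lambda=\kappa/2,\qquad N=\lfloor m/2\rfloor+1,\qquad \alpha'=2N/\kappa\in(\alpha,\alpha+2/\kappa].$$
The values of $\Lambda$ and $\rho$ at $\alpha'$ are comparable to those at $\alpha$. Put $r'=r(\alpha')$ and $R(x)=Q(x)/(x-t_1)$.

Cover $[a,b]$ by intervals of length $\kappa^{-1/2}$, starting from $r'$ in both directions. Lemmas 2(ii) and 3(ii), together with (10), give
$$E[R(X)^2]\le CE\frac{W(X)}{(h+|X-r'|)^2}\le CA(X)\sum_{i\ge0}\frac1{(h+i\kappa^{-1/2})^2}\le\frac{CA(X)}{h^2}.$$
The last step uses $h\le C\kappa^{-2/3}$.

Suppose that $b\le B\le b+C_1\rho$. Then $B-t_1\le C\rho\le C\Lambda^3h$. Since $g_{\alpha'}\ge g_\alpha$, Lemma 3(iii) gives $R(B)^2\ge e^{\kappa g_\alpha(B)}/(B-t_1)^2$. Lemma 4 now yields
$$Ee^{sY}\le Ee^{sX}+C\Lambda^6A(X)\,e^{sB-\kappa g_\alpha(B)},\qquad s\ge0.\tag{11}$$

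By Lemma 2(iii), we may choose $B$ to be the minimizer in the definition of $\ell(\alpha)$. Take $s=\kappa y$ with $0\le y\le b$, and note that $yB-y^2/2\le bB-b^2/2$. Then (11) implies
$$A(Y)\le A(X)\big(1+C\Lambda^6e^{\kappa\ell(\alpha)}\big).\qquad\blacksquare$$

### D. Proof of the Lower Bound in Theorem 1

*Step 1: A signed measure with vanishing moments.* Let $\alpha=m/\kappa$, and apply Lemma 3 with $\lambda=\kappa$ and $N=m$. Add the node $t_0=(t_1+r)/2\in I_1$. With $\delta_x$ denoting a unit mass at $x$, define
$$\omega(x)=\frac{(x-t_0)Q(x)}h,\qquad \sigma=\frac{\delta_b}{\omega(b)}+\sum_{j=0}^m\frac{\delta_{t_j}}{(t_j-b)\omega'(t_j)}.$$
Integration against $\sigma$ is a positive multiple of the divided difference at $m+2$ distinct nodes. It therefore annihilates all polynomials of degree at most $m$.

We have $b-t_0\ge t_0-t_1\ge ch$, and $t_0-t_j\ge(r-t_j)/2$ for $j\ge1$. Lemmas 2(ii) and 3(iv) then give
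$$W(t_0)|\sigma\{t_0\}|\le C,\qquad W(t_j)|\sigma\{t_j\}|\le\frac{2h|I_j|}{(r-t_j)^2}\quad(j\ge1).\tag{12}$$
By Lemma 3(i), $h+r-t\le C(r-t_j)$ for $t\in I_j$. The negative part $\sigma^-$ has no mass at $b$, so
$$\int W\,d\sigma^-\le C+Ch\int_a^r\frac{dt}{(h+r-t)^2}\le C.\tag{13}$$

By (12), the nodes below $r/2$ carry $\sigma^-$-mass at most $Ch$. By (13), the other nodes carry at most $Ce^{-\kappa r^2/8}$. Also $b-t_0\le C\rho$, and Lemma 3(iii) bounds $Q(b)$. Hence
$$\sigma^-([a,b])\le C\kappa^{-2/3},\qquad \sigma\{b\}\ge c\Lambda^{-3}e^{-\kappa g_\alpha(b)}.\tag{14}$$

*Step 2: Its effect on the exponential.* We claim that
$$\int f_y\,d\sigma\ge\Lambda^{-C}e^{\kappa\ell(\alpha)}\qquad\text{whenever }0\le b-y\le\kappa^{-1/2}\Lambda^{-1}.\tag{15}$$
Lemma 1 with $s=\kappa y$ shows that the integral equals $f_y(b)\,\sigma\{b\}\,F$. Lemma 3(iii) and $b-t_0\ge ch$ give
$$\ln\chi\ge\inf_{w\ge0}\Big\{\kappa[H(w)-H(0)]-\kappa(b-y)w-\ln\Big(1+\frac wh\Big)\Big\}-C.$$
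For $w\ge C_1\rho$, Lemma 2(iii) shows that the derivative of the expression in braces is at least $2\kappa^{2/3}-\kappa^{1/2}-\kappa^{2/3}>0$. For $w\le C_1\rho$, we have $\kappa(b-y)w\le C$ and $w/h\le C\Lambda^3$. Therefore
$$\ln\chi\ge-K-C\ln\Lambda,\qquad K:=\kappa[H(0)-\ell(\alpha)].$$

By Lemma 2(iv), $0\le K\le C\Lambda^{3/2}$. Taking $\varepsilon=\Lambda^{-2}$ in Lemma 1, we find
$$\ln F\ge-(K+C\ln\Lambda)(1+2\Lambda^{-2})\ge-K-C\ln\Lambda,$$
with a larger constant $C$ in the last expression. Finally, (14) gives $f_y(b)\,\sigma\{b\}\ge c\Lambda^{-3}e^{\kappa H(0)}$. This proves (15).

*Step 3: The two distributions.* For fixed $z\in(0,b]$ and any $0<\eta\le1$, define
$$\begin{aligned}\operatorname{law}(X)&=\eta\sigma^-+3e^{-\kappa z^2/2}\delta_z+p_0\delta_{x_0},\\ \operatorname{law}(Y)&=\eta\sigma^++3e^{-\kappa z^2/2}\delta_z+p_0\delta_{x_0}.\end{aligned}\tag{16}$$
Choose $p_0$ and $x_0$ so that the first measure has mass one and mean zero. By (14), $p_0=1-o(1)$ and $|x_0|\le C\kappa^{-2/3}$. Since $\sigma$ annihilates polynomials of degree at most $m$, we have $X,Y\in\mathcal P$ and $X\sim_mY$. For $y\ge0$,
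$$Ef_y(X)=3e^{-\kappa(y-z)^2/2}+p_0e^{\kappa x_0^2/2-\kappa(y-x_0)^2/2}+\eta\int f_y\,d\sigma^-.\tag{17}$$
The last term lies in $[0,C\eta]$ by (13). In particular, $A(X)\le C$.

Now take $z=b$ and $\eta=c_0\Lambda^{-2}$, with a small constant $c_0$. Let $y_0\in[0,b]$ maximize (17). The value at $y=b$ is at least $3$, while the values for $y\le b/2$ are less than $2$. Thus $y_0>b/2$, and
$$3\le3e^{-\kappa(b-y_0)^2/2}+e^{-c\kappa}+Cc_0\Lambda^{-2}.$$
Since $\Lambda\le C\kappa^{2/3}$, a small enough $c_0$ forces $\kappa(b-y_0)^2\le\Lambda^{-2}$. So (15) applies at $y_0$, and
$$A(Y)-A(X)\ge Ef_{y_0}(Y)-Ef_{y_0}(X)=\eta\int f_{y_0}\,d\sigma\ge\Lambda^{-C}e^{\kappa\ell(\alpha)}.$$
Dividing by $A(X)\le C$ completes the proof. $\blacksquare$

### E. Proof of Corollary 1

For $\theta k/3\le m\le3\theta k$, Lemma 2(iv) gives
$$-\operatorname{sgn}(\xi)\,\kappa\ell(m/\kappa)\asymp|\xi|^{3/2}.$$
This dominates $\ln\Lambda$ as $|\xi|\to\infty$. If $\xi$ stays bounded, (2) keeps $L-1$ bounded away from both zero and infinity. Values of $m$ outside this range are covered because $L(k,m)$ is nonincreasing in $m$. Passing to subsequences proves (i) and (ii).

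The function $g_\alpha(B)$ is jointly continuous, and the minimizing $B$ is locally bounded by Lemma 2(iii). Hence $\ell$ is continuous, and (iii) follows from (2). $\blacksquare$

**Remark 2.** The proof explains the threshold. Through $m$ moments, the weight $W$ can be controlled on $[a,r(m/\kappa)]$. While $r<b$, an atom far heavier than $1/W(b)$ can be placed at $b$ and hidden by corrections on $[a,r]$. The threshold is the point at which $r$ reaches $b$.

## III. Consequences for Tail Bounds

Let $S_n$ be a sum of $n$ independent copies of $X\in\mathcal P$. Fan's tail bound then has the form
$$P(S_n\ge t)\le A^n\exp\Big\{-\frac{kt^2}{2n\Phi^2}\Big\},\qquad n\ge1,\ t\ge0.\tag{18}$$
The next statement shows that our lower bounds cannot be avoided by replacing Chernoff's method.

**Corollary 2.** *The least $A\ge1$ for which (18) holds is $A(X)$. Thus $L(k,m)$ is also the least worst-case loss in the constant $A$ of (18), over all rules that use only the interval and the first $m$ moments.*

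*Proof.* Chernoff's bound proves (18) with $A=A(X)$. Conversely, (18) implies, for $s>0$,
$$(Ee^{sX})^n\le1+\int_0^\infty se^{st}P(S_n\ge t)\,dt\le1+A^ns\sqrt{2\pi n/\kappa}\;e^{ns^2/(2\kappa)}.$$
Taking $n$th roots and letting $n\to\infty$ gives $A(X)\le A$. $\blacksquare$

We next consider variables that satisfy (1) with no prefactor at all, and ask how much of this their moments can certify. Let
$$\mathcal C_{k,m}=\{Y\in\mathcal P:\ Y\sim_mX\text{ for some }X\in\mathcal P\text{ with }A(X)=1\}.$$
Define the one-sided variance proxy and the rate function by
$$v(Y)=\sup_{s>0}\frac{2\ln Ee^{sY}}{s^2},\qquad \mathcal I_Y(t)=\sup_{s\ge0}\{st-\ln Ee^{sY}\}.$$
By Cramér's theorem [15], sums of independent copies of $Y$ satisfy $-n^{-1}\ln P(S_n\ge nt)\to\mathcal I_Y(t)$ for $t>0$.

**Theorem 2.** *Fix $a<0<b$, and let $k\to\infty$ with $m/\kappa\to\alpha\in(0,\infty)$. Put $\gamma=g_\alpha(b)$ and $t_*=b-\sqrt{b^2-2\gamma}$. Then*
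$$\kappa\sup_{Y\in\mathcal C_{k,m}}v(Y)\longrightarrow\frac{b^2}{2\gamma},\tag{19}$$
*and, for each fixed $0<t<b$,*
$$\frac1\kappa\inf_{Y\in\mathcal C_{k,m}}\mathcal I_Y(t)\longrightarrow\frac{t^2}2-\frac{(t-t_*)_+^2}2.\tag{20}$$

By Lemma 2, $\gamma=b^2/2$ and $t_*=b$ when $\alpha\ge\alpha_*$, so nothing is lost at this order. When $\alpha<\alpha_*$, we have $0<\gamma<b^2/2$. The certified exponent is then Gaussian up to $t_*<b$ and linear beyond it.

*Proof.* Put $y=\min\{t,t_*\}>0$. The right side of (20) equals $ty-y^2/2$.

*Bounds for every $Y$.* Taking $B=b$ in (11) gives, uniformly in $Y\in\mathcal C_{k,m}$ and $s\ge0$,
$$Ee^{sY}\le e^{s^2/(2\kappa)}+e^{sb-\kappa\gamma+o(\kappa)}.\tag{21}$$
Since $y\le t_*$, we have $yb-\gamma\le y^2/2$. The choice $s=\kappa y$ therefore gives $\mathcal I_Y(t)\ge\kappa(ty-y^2/2)-o(\kappa)$.

Next fix $V>b^2/(2\gamma)\ge1$. Use $sb\le Vs^2/(2\kappa)+\kappa b^2/(2V)$ in (21). For $s\ge1$ and large $\kappa$, this gives
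$$Ee^{sY}\le e^{Vs^2/(2\kappa)}\big(e^{-(V-1)/(2\kappa)}+e^{-c\kappa}\big)\le e^{Vs^2/(2\kappa)},$$
where $c$ may depend on $V$. For $s\le1$, take $X\sim_mY$ with $A(X)=1$. Taylor's formula gives, for large $\kappa$,
$$Ee^{sY}-Ee^{sX}\le\frac{2s^2e^{b-a}(b-a)^{m+1}}{(m+1)!}\le\frac{(V-1)s^2}{2\kappa}.$$
So $Ee^{sY}\le e^{Vs^2/(2\kappa)}$ here too, and $v(Y)\le V/\kappa$.

*The extremal example.* Take (16) with $z=y$ and $\eta=1$, so that $A(X)\le C$. Let $X'$ equal $X$ with probability $\zeta=c/\kappa$ and zero otherwise, using an independent coin. Define $Y'$ from $Y$ in the same way. Then $X'\sim_mY'$.

If $c$ is small enough, then $A(X')=1$. Indeed, for $s\le1$,
$$Ee^{sX'}-1\le C\zeta s^2\le \frac{s^2}{2\kappa},$$
and for $s\ge1$,
$$Ee^{sX'}-1\le C\zeta e^{s^2/(2\kappa)}\le(1-e^{-1/(2\kappa)})e^{s^2/(2\kappa)}\le e^{s^2/(2\kappa)}-1.$$
Thus $Y'\in\mathcal C_{k,m}$. By (14) and (16),
$$P(Y'=b)\ge e^{-\kappa\gamma-o(\kappa)},\qquad P(Y'=y)\ge e^{-\kappa y^2/2-o(\kappa)}.\tag{22}$$
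Chernoff's bound gives $P(Y'=b)\le e^{-b^2/(2v(Y'))}$, which completes the proof of (19).

Finally, write $t=(1-p)y+pb$ with $0\le p<1$. By (22) and convexity of $\mathcal I_{Y'}$,
$$\mathcal I_{Y'}(t)\le\kappa\big[(1-p)y^2/2+p\gamma\big]+o(\kappa).$$
Either $p=0$ and $y=t$, or $y=t_*$ and $\gamma=by-y^2/2$. In both cases the bracket equals $ty-y^2/2$. This proves (20). $\blacksquare$

## IV. Choosing the Number of Moments

Corollary 1 gives an asymptotic selection rule: take $m=\theta k$ plus a term that grows faster than $k^{1/3}$. We evaluate it on the three intervals used in [3]. Decimal values are rounded.

*Example 1.* On $[-1,1]$ we have $\kappa=k$ and $\theta=1/4+1/\pi$. With only $m\sim k/4$ moments, $r\approx0.615$ and $\ell\approx0.187$, so the loss is about $e^{0.187k}$. The worst-case certified variance proxy is about $1.6/k$ in place of $1/k$. The certified tail exponent stops being Gaussian at $t_*\approx0.39$.

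*Example 2.* On $[-1,5]$ we have $\kappa=k/9$ and $\theta\approx1.171$. The choice $m=k$ is below the threshold. Here $\ell(9)/9\approx0.059$, so every prefactor built from the first $k$ moments loses a factor of about $e^{0.059k}$ for some distribution.

*Example 3.* On $[-5,1]$ we have $\kappa=k/5$ and $\theta\approx0.204$. This interval is the reflection of the previous one. For variables on $[-1,5]$, the upper tail therefore needs almost six times as many moments as the lower tail, at the same $k$.

**Remark 3.** We always have $\theta<3/2$. If $b\ge|a|$, this follows from
$$\tau(b)<\frac1\pi\int_a^b\frac{(x-a)^{3/2}}{\sqrt{b-x}}\,dx=\frac38(b-a)^2 .$$
If $b<|a|$, the bound $x-a\le2|a|$ in the definition of $\tau(b)$ gives $\theta\le4\sqrt2/(3\pi)$. The closed form of $\tau$ shows that $\theta\to3/2$ as $b/|a|\to\infty$. So $3k/2$ moments are asymptotically sufficient on every fixed interval, and no smaller constant works for all intervals.

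## V. Conclusion

For a fixed interval and large $k$, the best prefactor in Fan's inequality is determined uniformly by $\theta(a,b)k$ moments, with a transition window of order $k^{1/3}$. When $m/k$ tends to a positive limit below $\theta$, every method suffers an exponential loss, whose rate we have computed. The same threshold governs the variance proxy and the upper tail exponent. Inside the window we have shown that $L$ stays bounded and bounded away from one. Whether it converges there to a function of $(m-\theta k)/k^{1/3}$ remains open.
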